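# The Price of a Missing Sign: Regret of Outlier Mining from Noisy Boundary Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier mining selects auxiliary examples near the boundary between in-distribution and out-of-distribution data. POEM (Ming et al., 2022) casts this as a bandit problem whose reward is the boundary score $-|\langle w,x\rangle|$, and supports Thompson sampling with a guarantee known for linear rewards. We study how far such guarantees can go when features are fixed, one outlier is picked per round, and its score is observed with Gaussian noise.

With linear rewards, fresh random pools of $S$ points in dimension $d$ allow regret $\sqrt{dT}$ over $T$ rounds, up to logarithms. For the boundary score and $T\ge d^3$, we prove that every miner has worst-case regret at least $\sqrt{dT}\min\{S,d^{3/2}\}^{1/6-o(1)}$. We also show that the worst-case information ratio of exact Thompson sampling is $\Theta(d\log d)$. Its Bayesian regret is therefore $\tilde O(d\sqrt T)$ for every pool size. Once $S\ge d^{3/2}$, no miner can lower the exponent of $d$ in this guarantee below $3/4$.

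## 1. Introduction

Out-of-distribution (OOD) detectors are often trained with auxiliary outliers, most of which are too easy to be useful (Chen et al., 2021). POEM (Ming et al., 2022) treats the search for useful ones as a sequential decision problem. Each epoch brings a random pool, and an outlier with features $x$ earns the *boundary score* $G(x)=-|\langle w^*,x\rangle|$, where $w^*$ is unknown. To justify Thompson sampling, its authors cite the Bayesian regret bound for linear bandits, which is $\tilde O(d\sqrt T)$ (Russo & Van Roy, 2014).

That argument leaves two issues open. The boundary score is not linear, so the cited bound does not apply to it. Also, pools are finite, and for finite pools the linear theory promises a much smaller regret: $\sqrt{dT}$ up to logarithms (Chu et al., 2011; Li et al., 2019). This raises the question we study: *how much of the linear theory survives the absolute value?*

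We show that the finite-pool improvement fails for every algorithm. The absolute value can multiply a linear signal by a hidden sign, and a sign pattern of low rank can look random for a long time, even to a miner that chooses which outliers to examine. The pool-independent guarantee does survive, up to a logarithm. Its proof rests on the fact that a nonsingular integer matrix has determinant at least one in absolute value.

In the model of Section 2, our contributions are:

- **A lower bound that is polynomial in the pool size.** For $T\ge d^3$, every miner can be forced to incur regret $\sqrt{dT}\min\{S,d^{3/2}\}^{1/6-o(1)}$. This is $d^{3/4-o(1)}\sqrt T$ once $S\ge d^{3/2}$.
- **The sharp information ratio.** For the boundary score, the worst-case information ratio of Thompson sampling is $\Theta(d\log d)$. For linear rewards it is at most $d$.
- **A guarantee for posterior sampling.** With the exact posterior, Thompson sampling has Bayesian regret $O(d\sqrt{T\log d\log T})$ for every prior and pool size. For $S\ge2^{d+1}$ and $T\ge4d^2$, this is optimal up to the logarithms.

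## 2. Preliminaries

**The mining problem.** We follow Algorithm 1 of Ming et al. (2022), with a frozen encoder and with pools resampled as in their Algorithm 2. The vector $w^*$ is drawn from a known prior on the unit ball of $\mathbb R^d$. In round $t=1,\dots,T$, the miner sees a pool $\mathcal D_t$ of $S$ fresh independent draws from a known distribution $\mathcal P_{\rm aux}$ on the unit ball. It picks $x_t\in\mathcal D_t$ and observes
$$y_t=G(x_t)+\upsilon_t,\qquad G(x)=-|\langle w^*,x\rangle|,$$
with independent noise $\upsilon_t\sim\mathcal N(0,1)$. Its Bayesian regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal D_t}G(x)-G(x_t)\Big).$$

**Thompson sampling.** This miner draws $w_t$ from the exact posterior and picks a minimizer of $|\langle w_t,x\rangle|$ over the pool. Write $\mathbb E_t$ for expectation given the past and the current pool, and let $\bar f_t(x)=\mathbb E_t|\langle w^*,x\rangle|$. Since $w_t$ and $w^*$ have the same conditional law, the one-step regret and the posterior variance at the pick are
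$$\Delta_t=\mathbb E_t\big[\bar f_t(x_t)-|\langle w_t,x_t\rangle|\big],\qquad V_t=\mathbb E_t\big(\bar f_t(x_t)-|\langle w^*,x_t\rangle|\big)^2 .$$
We call $\Delta_t^2/V_t$ the *information ratio*.

## 3. Construction

The hard instance uses a linear signal (Section 3.1) and a sign that conceals it (Section 3.2). Section 3.3 combines them.

Fix $\eta\in(0,1/6)$ and an integer $h$ with $\frac{h-4}{3h+3}>\frac13-2\eta$. Let $N=\min\{S,d^{3/2}\}$ be large, let $T\ge d^3$, and set
$$\lambda=\lfloor N^{1/(3h+3)}\rfloor,\quad n=\lambda^{3h-2},\quad m=\lfloor d/\lambda^{2h+2}\rfloor,\quad q_0=\lceil2400T/m\rceil,\quad\varepsilon=\sqrt{n/q_0}.$$
Then $n\le S$, $m\ge1$, and
$$\tfrac12\,dN^{1/3-2\eta}\le mn\le d^{3/2}.\tag{1}$$

### 3.1 The Signal: Nearly Orthogonal Types

Choose unit vectors $u_1,\dots,u_n$ in dimension $\lambda^{2h+1}$ with $|\langle u_i,u_j\rangle|\le\lambda^{-h}$ for $i\ne j$. Normalized random sign vectors work, since each pair fails with probability at most $2e^{-\lambda/2}$.

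An outlier will have a *type* $j\in[n]$, and one unknown type $j^*$ is special. With linear rewards, the small values $\langle u_{j^*},u_j\rangle$ would give $j^*$ away. We hide their signs.

### 3.2 The Hidden Sign: A Walk in a Tree

Consider the tree whose nodes at depth $\ell\le h$ are the sequences $(i_1,b_1,\dots,i_\ell,b_\ell)\in[\lambda]^{2\ell}$. The children of $v$ are written $vib$. Two objects control a walk in this tree.

- A *route* $\omega$ assigns a value $\omega(v)\in[\lambda]$ to each internal node.
- A *key* $\kappa$ assigns a value $\kappa(v,i)\in[\lambda]$ to each internal node $v$ and each $i\in[\lambda]$. It also assigns a sign $\pm1$ to each leaf.

From $v$, the walk moves to $vib$ with $i=\omega(v)$ and $b=\kappa(v,i)$. Let $s(\omega,\kappa)$ be the sign of the leaf reached from the root.

A node is *compatible* with $\omega$ if $\omega$ prescribes all its $i$-coordinates, and with $\kappa$ if $\kappa$ prescribes all its $b$-coordinates. Let $a(\omega)\in\mathbb R^{\lambda^{2h}}$ indicate the leaves compatible with $\omega$. Let $\phi(\kappa)$ hold the signs of the leaves compatible with $\kappa$, and zeros elsewhere. Each vector has $\lambda^h$ nonzero entries, and exactly one leaf is common to both. Hence
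$$s(\omega,\kappa)=\langle a(\omega),\phi(\kappa)\rangle .$$

Informally, the key spreads the miner's observations over many subtrees, so that none is observed often. The route prevents the miner from undoing this by choosing keys from its pool.

### 3.3 Putting Together: Prior and Auxiliary Distribution

Reserve the last coordinate of $\mathbb R^d$, together with $m$ disjoint *blocks* of $\lambda^{2h}+\lambda^{2h+1}$ other coordinates.

**Prior.** For each block $g$, draw a type $j_g$ and a route $\omega_g$, uniformly and independently. Block $g$ of $w^*$ is $\sqrt2\,\varepsilon\,(\lambda^{h/2}a(\omega_g),u_{j_g})$. The last coordinate is $\varepsilon$, and unused coordinates are zero. By (1), $\|w^*\|^2\le\varepsilon^2d\le dmn/T\le1$.

**Auxiliary distribution.** With probability $1-n/S$, an outlier is the last basis vector and has score $-\varepsilon$. Otherwise draw a block $g$, a type $j$ and a key $\kappa$, uniformly and independently. The outlier is then the unit vector equal to $2^{-1/2}(\lambda^{-h/2}\phi(\kappa),u_j)$ on block $g$. Its score is
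$$G(x)=-\varepsilon\big|s(\omega_g,\kappa)+\langle u_{j_g},u_j\rangle\big|=-\varepsilon-\varepsilon\,s(\omega_g,\kappa)\langle u_{j_g},u_j\rangle.\tag{2}$$

Call this outlier *marked* if $j=j_g$. A marked outlier with sign $-1$ lies exactly on the boundary. Every unmarked outlier has score at most $-\varepsilon/2$.

## 4. Theoretical Results: Regret with the Boundary Score

**Finite pools do not give the linear rate.**

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For each $\eta\in(0,1/6)$ there is $N_0$ such that, if $\min\{S,d^{3/2}\}\ge N_0$ and $T\ge d^3$, then on the instance of Section 3 every miner has*
$$\mathrm{Reg}_T\ge c\,\sqrt{dT}\,\min\{S,d^{3/2}\}^{1/6-\eta}.$$

**Remark.** With the same pools, norms and noise, the reward $\langle w^*,x\rangle$ admits regret $O(\sqrt{dT\log^3(ST)})$ (Chu et al., 2011). At $S=d^2$ and $T=d^3$, the absolute value thus costs a factor of at least $d^{1/4-o(1)}$. The theorem also covers feedback $|\langle w^*,x_t\rangle+\upsilon_t|$, which has the same law as $|y_t|$. The proof is in Appendix A.

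**The information ratio grows by exactly a logarithm.**

**Theorem 4.2.** *Let $\Gamma_d=1536(d+1)\lceil\log_2(d+1)\rceil$.*

*(a) Let $(w,x)$ be a bounded random pair in $\mathbb R^d\times\mathbb R^d$, and let $w'$ be a copy of $w$ independent of the pair. For every bounded measurable $\bar f\ge0$,*
$$\Big(\mathbb E\big(\bar f(x)-|\langle w,x\rangle|\big)_+\Big)^2\le\Gamma_d\;\mathbb E\big(\bar f(x)-|\langle w',x\rangle|\big)^2 .$$
*In particular, Thompson sampling always satisfies $\Delta_t^2\le\Gamma_dV_t$.*

*(b) For every $d\ge32$, some prior and some pool have $\Delta_1^2/V_1\ge c\,d\log d$, where $c>0$ is absolute.*

**Corollary 4.3.** *Let $d,T\ge2$. For every prior, every $\mathcal P_{\rm aux}$ and every $S$, Thompson sampling has*
$$\mathrm{Reg}_T=O\big(d\sqrt{T\log d\log T}\big).$$
*If $S\ge2^{d+1}$ and $T\ge4d^2$, there is an instance on which every miner has $\mathrm{Reg}_T=\Omega(d\sqrt T)$.*

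**Remark.** The last assertion is the standard linear lower bound (Dani et al., 2008), transferred to our model. That argument uses exponentially large pools, whereas Theorem 4.1 needs only polynomial ones. The proofs are in Appendices B and C.

## 5. Further Discussion on Scope

Our results concern the decision problem that POEM formulates. Its implementation also selects batches, retrains the encoder, and regresses on fixed targets $\pm3$. We make no claim about that implementation or its detection error.

Theorem 4.1 is asymptotic, and $N_0$ is large. Its proof uses fresh pools from a distribution with very large support, so it does not cover a single fixed pool. For polynomial pools with $S\ge d^{3/2}$, we place the optimal exponent of $d$ between $3/4$ and $1$, but do not determine it.

## 6. Related Works

**Theory of outlier mining.** Chen et al. (2021) and Ming et al. (2022) analyze particular estimators trained on selected outliers. Zhu et al. (2023) and Hofmann et al. (2024) adapt POEM's Gaussian analysis. We study the cost of finding those outliers, for arbitrary miners.

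**Bandits with finite action sets.** Li et al. (2019) determine the linear rate up to iterated logarithms when action sets are chosen in advance. Jin (2026) obtains a lower bound that is polynomial in the number of actions when action sets are chosen adaptively. Our pools are independent, so the polynomial cost here comes from the reward. For Lipschitz parametric rewards, Neu et al. (2022) give Thompson sampling bounds of order $\tilde O(\sqrt{SdT})$.

**Bandits with non-monotone links.** On convex action sets, Lattimore (2021) proves $\tilde O(d\sqrt T)$ minimax regret for convex ridge losses. For Thompson sampling with an unknown convex link, Bakhtiari et al. (2025) prove $\tilde O(d^{5/2}\sqrt T)$ under monotonicity, and Li (2026) proves $\tilde O(d^{9/2}\sqrt T)$ without it. Corollary 4.3 treats one known link, allows non-convex action sets, and has the optimal pool-independent exponent. Bandit phase retrieval (Lattimore & Hao, 2021; Huang et al., 2021) has the opposite objective of maximizing $\langle w,x\rangle^2$.

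**Origins of the techniques.** The information ratio and its linear bound are due to Russo & Van Roy (2016). Bounding it through independent copies follows Bakhtiari et al. (2025). The closest precursor of Lemma B.1 is due to Li (2026), who uses integer determinants to show that a 0/1 matrix within $1/(4r)$, entrywise, of a rank-$r$ matrix has rank below $2r$. Our lemma allows mean-square errors and unbounded row and column weights. Related integrality arguments appear in Larman et al. (1977). Nearly orthogonal vectors are a familiar source of hard instances (Du et al., 2020), and our tree walk is a form of pointer chasing (Nisan & Wigderson, 1993).

## 7. Conclusion and Outlook

In the model studied here, exact posterior sampling keeps the $\tilde O(d\sqrt T)$ guarantee that motivated POEM. The improvement to $\tilde O(\sqrt{dT})$ that finite pools offer for linear rewards is impossible for the boundary score. The optimal exponent for polynomial pools remains open, as does the rate for a fixed pool.

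## Appendix A. Proof of the Lower Bound

Throughout, $h$ is fixed and $\lambda\to\infty$. All $o(1)$ terms are uniform in $d$, $S$, $T$ and the miner. By conditioning on its internal randomness, we may take the miner to be deterministic. The main step concerns a single block.

**Proposition A.1.** *Fix a block. Let $\tau$ be the round of the $q_0$-th pick from it, or $T$ if there is no such round. With probability at least $1/600$, the miner picks at most $2q_0/n$ marked outliers of this block in rounds $1,\dots,\tau$.*

**Definitions and notations.** Condition on the types and routes of the other blocks, and write $(j^*,\omega)$ for those of the fixed block. Stop the interaction after round $\tau$. When the pick lies in the block, let $j_t$ and $\kappa_t$ be its type and key, and put $z_t=-y_t-\varepsilon$. By (2), under the true law $P$,
$$z_t\sim\mathcal N\big(\varepsilon\langle u_{j^*},u_{j_t}\rangle\,s(\omega,\kappa_t),\,1\big).$$
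Let $P_0$ be the law obtained by replacing these means with zero. Under $P_0$, the history is independent of $(j^*,\omega)$.

Put $L=\lceil\ln^2\lambda\rceil$ and $\delta=\varepsilon\lambda^{-h}$, and let $D\le2\lambda^{2h}$ be the number of nodes. Define quotas $q_\ell=\lceil Lq_{\ell-1}/\lambda\rceil$ for $1\le\ell\le h$. Since $q_0\ge d^2\ge\lambda^{4h}$,
$$q_0(L/\lambda)^\ell\le q_\ell\le q_0(2L/\lambda)^\ell,\qquad q_\ell\ge\lambda^{3h},\qquad\delta\le\lambda^{-h},\qquad q_0\delta^2=\lambda^{h-2}.\tag{3}$$

Round $t$ *visits* node $v$ if the pick lies in the block, $v$ is compatible with $\kappa_t$, and neither $v$ nor any ancestor is full when the round starts. A node of depth $\ell$ becomes *full* after $q_\ell$ visits.

Let $s_v^t(\omega,\kappa)$ be the sign reached by the walk started at $v$. Set it to zero instead if that walk meets a node, possibly $v$, that is full when round $t$ starts.

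We define the following objects by induction on $t$. If the pick in round $t$ lies in the block, put
$$\beta_t=\begin{cases}0&\text{if the pick is marked or exposed,}\\ \varepsilon\langle u_{j^*},u_{j_t}\rangle&\text{otherwise.}\end{cases}$$
Thus $|\beta_t|\le\delta$. The term *exposed* is defined below, using only the weights at time $t-1$. For a route $\rho$, define the weight
$$W_v^t(\rho)=\prod_{r\le t:\ r\text{ visits }v}\exp\Big(\beta_rs_v^r(\rho,\kappa_r)z_r-\tfrac12\beta_r^2s_v^r(\rho,\kappa_r)^2\Big).$$
Let $\Lambda_v^t$ be its average over uniform $\rho$, and let $\pi_v^t$ be the distribution on routes proportional to it. For internal $v$, put $\Lambda_{vi}^t=\prod_b\Lambda_{vib}^t$.

Time $t$ is *balanced* if every $\Lambda_{vi}^t$ lies in $[1/2,2]$. An outlier of the block in pool $t$, with key $\kappa$, is *exposed* if time $t-1$ is balanced and some node $v$, of depth $\ell$, satisfies
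$$\big(\mathbb E_{\rho\sim\pi_v^{t-1}}\,s_v^t(\rho,\kappa)\big)^2>L(4/\lambda)^{h-\ell}.\tag{4}$$
All these objects are functions of $j^*$ and the history. They do not use $\omega$.

**Lemma A.2.** *Suppose time $t$ is balanced. Then $\Lambda_{\rm root}^t\ge1/2$. If $v'$ is a descendant $r$ levels below $v$, a route drawn from $\pi_v^t$ prescribes all $r$ of the $i$-coordinates from $v$ to $v'$ with probability at most $(4/\lambda)^r$.*

**Proof of Lemma A.2.** Omit $t$. A visit to an internal node $v$ with key $\kappa$ also visits the child $vib$ with $b=\kappa(v,i)$, unless that child is full. If the child is full and $\rho(v)=i$, the visit contributes the factor one to $W_v(\rho)$. Hence
$$W_v(\rho)=\prod_bW_{vib}(\rho)\qquad\text{when }\rho(v)=i.$$
The factors depend on disjoint parts of $\rho$. So $\Lambda_v=\lambda^{-1}\sum_i\Lambda_{vi}\ge1/2$, and
$$\pi_v(\rho(v)=i)=\frac{\Lambda_{vi}}{\lambda\Lambda_v}\le\frac4\lambda .$$
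Given $\rho(v)=i$, the route on the subtree at $vib$ is distributed as under $\pi_{vib}$. Now iterate. ∎

**Lemma A.3.** *With $P_0$-probability $1-o(1)$, at most $q_0/n$ picks are exposed.*

**Proof of Lemma A.3.** Suppose time $t-1$ is balanced, and consider an outlier of the block in pool $t$. Condition on $j^*$, the past, and all values $\kappa(v,i)$ of its key. Its leaf signs are still independent and uniform.

The expectation in (4) is a linear combination of these signs. The coefficients are nonnegative and sum to at most one. By Lemma A.2, each is at most $(4/\lambda)^{h-\ell}$, so the sum of their squares is too. By Hoeffding's inequality and a union bound, the outlier is exposed with probability at most $2De^{-L/2}$.

A pool contains $n/m$ outliers of the block on average. The expected number of exposed outliers in all pools is therefore at most $2q_0nDe^{-L/2}=o(q_0/n)$. Apply Markov's inequality. ∎

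**Lemma A.4.** *With $P_0$-probability $1-o(1)$, every time $t\le\tau$ is balanced.*

**Proof of Lemma A.4.** We start with a moment bound. Let $\xi$ be a random variable with $|\xi|\le\delta$, let $z\sim\mathcal N(0,1)$, and put $R=\mathbb E_\xi e^{\xi z-\xi^2/2}$. Then $\mathbb E_zR=1$ and $|\ln R|\le\delta(|z|+1)$. The inequality $|e^a-1-a|\le a^2e^{|a|}/2$ gives
$$|R-1|\le C_1\big(|\mathbb E\xi|+\delta^2\big)e^{2|z|}.$$
Let $p=\pm L$. Since $(L+2)\delta\le1$, Taylor's theorem gives
$$R^p\le1+p(R-1)+L^2(R-1)^2e^{|z|+1}.$$
Consequently,
$$\mathbb E_zR^p\le\exp\big(C_2L^2((\mathbb E\xi)^2+\delta^4)\big),\tag{5}$$
where $C_1$ and $C_2$ are absolute.

Fix an internal node $v$ of depth $\ell$, and fix $i$. The product $\Lambda_{vi}$ changes only in rounds that visit $v$, and then at most one factor $\Lambda_{vib}$ changes. That factor is multiplied by $R$, with $z=z_t$, $\xi=\beta_ts_{vib}^t(\rho,\kappa_t)$ and $\rho\sim\pi_{vib}^{t-1}$.

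If time $t-1$ is balanced, then either $\beta_t=0$ or (4) fails at $vib$. In both cases $(\mathbb E\xi)^2\le\delta^2L(4/\lambda)^{h-\ell-1}$. By (3), the same bound holds for $\delta^4$. So (5) is at most $e^\theta$, where
$$\theta=2C_2L^3\delta^2(4/\lambda)^{h-\ell-1},\qquad\theta q_\ell\le\frac{2C_2L^3(2L)^{h-1}}{\lambda}=o(1).$$
Thus $(\Lambda_{vi}^t)^p\exp(-\theta\cdot\#\{\text{visits to }v\text{ up to }t\})$, stopped at the first unbalanced time, is a nonnegative supermartingale. By Ville's inequality for both values of $p$, the probability that $\Lambda_{vi}$ leaves $[1/2,2]$ at that time is at most $2^{1-L}e^{o(1)}$. There are at most $D$ pairs $(v,i)$, and $D2^{-L}=o(1)$. ∎

The next lemma limits what the miner gains by choosing keys.

**Lemma A.5.** *With $P_0$-probability $1-o(1)$, for each $1\le\ell\le h$, at most $8\ln(en)(\lambda/L)^\ell$ nodes of depth $\ell$ become full.*

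**Proof of Lemma A.5.** Fix a set $O$ of nodes of depth $\ell$. For an outlier $x$ of the block in pool $t$, let $X(x)$ count the nodes of $O$ that picking $x$ would visit. Let $Y(x)$ count the nodes of $O$ whose parent it would visit.

Condition on the past and on the values of its key at nodes of depth less than $\ell-1$. This determines $Y$. Then $X$ is a sum of independent Bernoulli variables, one for each visited parent and each $i$, with total mean at most $Y/\lambda$. Hence $\mathbb E\,e^{X-2Y/\lambda}\le1$.

Put $U_t=n^{-1}e^{X(x_t)-2Y(x_t)/\lambda}$ if $t\le\tau$ and the pick lies in the block. Put $U_t=1$ otherwise. For $t\le\tau$, whatever the miner does,
$$U_t\le1+\frac1n\sum_{x\in\mathcal D_t\text{ in the block}}e^{X(x)-2Y(x)/\lambda}.$$
So $\mathbb E[U_t\mid\text{past}]\le1+1/m$, and $\mathbb E\prod_tU_t\le e^{T/m}\le e^{q_0}$.

If all of $O$ becomes full, the values $X(x_t)$ sum to $|O|q_\ell$ and the values $Y(x_t)$ sum to at most $|O|q_{\ell-1}$. Since $2q_{\ell-1}/\lambda\le q_\ell/2$, we then have $\prod_tU_t\ge n^{-q_0}e^{|O|q_\ell/2}$.

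Apply Markov's inequality and a union bound over $O$, using $D\le e^{q_\ell/4}$. The probability that at least $k$ nodes of depth $\ell$ become full is at most $(en)^{q_0}e^{-kq_\ell/4}$. For $k=\lceil8q_0\ln(en)/q_\ell\rceil$, this is at most $(en)^{-q_0}$. Finally, $q_0/q_\ell\le(\lambda/L)^\ell$ by (3). ∎

**Proof of Proposition A.1.** Under $P_0$, the type $j^*$ is independent of the picks. So the expected number of marked picks from the block is at most $q_0/n$. Let $\mathcal E_0$ be the event that there are at most $2q_0/n$ of them and that the conclusions of Lemmas A.3–A.5 hold. Then $P_0(\mathcal E_0)\ge1/2-o(1)$.

Let $\mathcal E$ be the event that $\mathcal E_0$ holds and that $\omega$ is compatible with no non-root node that is full after round $\tau$.

Let $Q$ be the law in which $z_t$ has mean $\beta_ts_{\rm root}^t(\omega,\kappa_t)$ for picks from the block, with everything else unchanged. Then $dQ/dP_0=W_{\rm root}^\tau(\omega)$. By Lemma A.2, $Q(\mathcal E_0)\ge P_0(\mathcal E_0)/2$.

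Under $Q$, the law of $\omega$ given $j^*$ and the history is $\pi_{\rm root}^\tau$. On $\mathcal E_0$, Lemmas A.2 and A.5 bound the conditional probability that $\omega$ is compatible with a full non-root node by
$$\sum_{\ell=1}^h8\ln(en)(4/L)^\ell=o(1).$$
Hence $Q(\mathcal E)\ge1/5$.

Let $\gamma_t$ be the difference between the means of $z_t$ under $Q$ and $P$, and zero for picks outside the block. On $\mathcal E$, we have $s_{\rm root}^t(\omega,\kappa_t)=s(\omega,\kappa_t)$ for every pick from the block. So $\gamma_t$ vanishes except at marked or exposed picks, where $|\gamma_t|\le\varepsilon$. Thus on $\mathcal E$,
$$\sum_t\gamma_t^2\le3\varepsilon^2q_0/n=3 .$$
For Gaussian observations, $(dQ/dP)^2\exp(-\sum_t\gamma_t^2)$ is the final value of a $P$-martingale with mean one. By Cauchy–Schwarz,
$$Q(\mathcal E)^2\le P(\mathcal E)\;\mathbb E_P\big[(dQ/dP)^2\mathbf 1_{\mathcal E}\big]\le e^3P(\mathcal E).$$
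Therefore $P(\mathcal E)\ge e^{-3}/25>1/600$. ∎

**Proof of Theorem 4.1.** Call a round a *$g$-round* if its pool contains exactly one marked outlier, and that outlier lies in block $g$ and has sign $-1$. No round is a $g$-round for two different blocks. In a $g$-round, every other pick has regret at least $\varepsilon/2$.

Given $w^*$, rounds are $g$-rounds independently, each with probability
$$\frac1{2m}\Big(1-\frac1S\Big)^{S-1}\ge\frac1{2em}.$$
Since $T/m\to\infty$, there are at least $T/(6m)$ of them with probability $1-o(1)$.

Call block $g$ *missed* if it has at least $T/(6m)$ such rounds and at most $2q_0/n$ marked picks in all $T$ rounds. At most $T/q_0\le m/2400$ blocks are picked $q_0$ times or more, and every other block has $\tau=T$. By Proposition A.1, the expected number of missed blocks is at least
$$m\Big(\frac1{600}-\frac1{2400}-o(1)\Big)\ge\frac m{1200}.$$
Each missed block contributes regret at least $\frac\varepsilon2\big(\frac T{6m}-\frac{2q_0}n\big)\ge\frac{\varepsilon T}{14m}$. Hence $\mathrm{Reg}_T\ge\varepsilon T/16800$. Since $\varepsilon T\ge\sqrt{mnT}/49$, the theorem follows from (1). ∎

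## Appendix B. Proof of the Information Ratio Bounds

**Definitions and notations.** Write $A[I,J]$ for a submatrix and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Singular values do not increase on passing to a submatrix, and $\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y)$. Symbols in this appendix are independent of those in Section 3.

**Lemma B.1.** *Let $K\in\{0,1\}^{n\times n}$ and $A_{ij}=\alpha_iK_{ij}\beta_j$, where $\alpha_i,\beta_i>0$ and $\alpha_i\beta_i\ge2$ for all $i$. If $A+\mathrm{Id}=M+E$ with $\operatorname{rank}M\le r$, then*
$$n\le4r\log_2n+10r+6\|E\|_F^2 .$$

**Proof of Lemma B.1.** Give a pair $(I,J)$ with $|I|=|J|$ the weight $2^{-|I|}\prod_{i\in I}\alpha_i\prod_{j\in J}\beta_j$. Among pairs with $\det K[I,J]\ne0$, including the empty pair, choose one of maximum weight $W\ge1$. Break ties in favor of the largest size $k=|I|$. Since $K$ has integer entries,
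$$|\det A[I,J]|\ge2^kW .$$
By maximality, every $\ell\times\ell$ minor of $A$ is at most $\ell!\,2^\ell W$ in absolute value.

Let $U=[n]\setminus(I\cup J)$, let $\Pi$ be the coordinate projection onto $U$, and put
$$B=(A+\Pi)[I\cup U,J\cup U],$$
with the indices in $U$ listed last. Its order is $p=k+|U|\ge\max\{k,n-k\}\ge n/2$. We may assume $p>r$, since otherwise $n\le2r$. We bound $|\det B|$ from both sides.

*Lower bound.* For nonempty $Z\subseteq U$, the pair $(I\cup Z,J\cup Z)$ has size above $k$ and weight at least $W$, because $\alpha_i\beta_i\ge2$. Its minor must therefore vanish. Expanding in the entries of $\Pi$ gives
$$|\det B|=\Big|\sum_{Z\subseteq U}\det A[I\cup Z,J\cup Z]\Big|=|\det A[I,J]|\ge2^kW.\tag{6}$$

*The largest $r$ singular values.* The product $\sigma_1(A)\cdots\sigma_\ell(A)$ is the operator norm of the matrix of $\ell\times\ell$ minors of $A$. It is thus at most $\binom n\ell\ell!\,2^\ell W\le(2n)^\ell W$. Since $\sigma_i(B)\le2\max\{1,\sigma_i(A)\}$,
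$$\prod_{i\le r}\sigma_i(B)\le(4n)^rW.\tag{7}$$

*The remaining singular values.* We have $A+\Pi=M+E-(\mathrm{Id}-\Pi)$. The corresponding submatrix of $\mathrm{Id}-\Pi$ has norm at most one and rank $|I\cap J|\le k$. Hence
$$\sigma_{r+i}(B)\le1+\sigma_i(E)\quad(i\le k),\qquad\sigma_{r+i}(B)\le\sigma_{i-k}(E)\quad(i>k).$$
Apply $1+s\le\sqrt2\,e^{s^2/2}$ in the first range and $s\le e^{s^2/2}/\sqrt2$ in the second. Each singular value of $E$ appears at most twice, so
$$\prod_{i>r}\sigma_i(B)\le2^k\,2^{-(p-r)/2}\,e^{\|E\|_F^2}.\tag{8}$$

Combining (6)–(8) gives $p\le r+2r\log_2(4n)+3\|E\|_F^2$. Now use $n\le2p$. ∎

**Proof of Theorem 4.2(a).** Put $g=(\bar f(x)-|\langle w,x\rangle|)_+$ and $\Delta=\mathbb Eg$. Let $V$ be the expectation on the right side of the claim. We may assume $\Delta>0$. Take $r=d+1$ and $n=128r\lceil\log_2r\rceil$, so that $4r\log_2n+10r\le n/2$.

Draw $n$ independent pairs $(w_i,x_i)$ from the law with density $g/\Delta$ relative to that of $(w,x)$. Write $g_i$ and $f_i$ for the corresponding values of $g$ and $\bar f$. Then $0<g_i\le f_i$. Keeping these numbers fixed, replace $x_i$ by $-x_i$ where needed so that $\langle w_i,x_i\rangle\ge0$.

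Let $s_{ij}$ be the sign of $\langle w_i,x_j\rangle$, with zero counted as positive. Put $K_{ij}=(1-s_{ij})/2$ and $D_{ij}=|\langle w_i,x_j\rangle|-f_j$. Then
$$f_j-\langle w_i,x_j\rangle=2f_jK_{ij}-s_{ij}D_{ij},\qquad-s_{ii}D_{ii}=g_i .$$
Dividing by $\sqrt{g_ig_j}$ gives $A+\mathrm{Id}=M+E$, where
$$\alpha_i=\frac1{\sqrt{g_i}},\quad\beta_j=\frac{2f_j}{\sqrt{g_j}},\quad M_{ij}=\frac{f_j-\langle w_i,x_j\rangle}{\sqrt{g_ig_j}},\quad E_{ij}=\frac{s_{ij}D_{ij}}{\sqrt{g_ig_j}}\,\mathbf 1\{i\ne j\}.$$
Here $\operatorname{rank}M\le r$ and $\alpha_i\beta_i=2f_i/g_i\ge2$. Lemma B.1 yields $\|E\|_F^2\ge n/12$ almost surely.

For $i\ne j$, the sampling density cancels the denominator $g_ig_j$, so $\mathbb E[E_{ij}^2]\le V/\Delta^2$. Hence $n/12\le n^2V/\Delta^2$, which is $\Delta^2\le\Gamma_dV$.

For Thompson sampling, apply this under $\mathbb E_t$ with $(w,x,w')=(w_t,x_t,w^*)$ and $\bar f=\bar f_t$. ∎

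**Proof of Theorem 4.2(b).** Let $k\ge1$ be the largest integer with $2\cdot16^k\le d$. Let $\mathbb F$ be the field with $4^k$ elements, and order the directions of the plane $\mathbb F^2$. Let $N_r(p,p')$ count the lines, among those in the first $r$ directions, that contain both $p$ and $p'$. This equals $r$ if $p=p'$, and lies in $\{0,1\}$ otherwise.

Define a matrix of order $n=k16^k=\Theta(d\log d)$, indexed by $[k]\times\mathbb F^2$:
$$F_{(i,p),(j,p')}=-2^{i-j}\mathbf 1\{p=p'\}+\begin{cases}2N_{2^{i-j-1}}(p,p')-1,&i>j,\\1,&i\le j.\end{cases}$$

The first term has rank $16^k$. In the second term, each row restricted to a fixed $j$ lies in the span of the indicators of the $8^k$ lines in the first $2^k$ directions. That term therefore has rank at most $k8^k\le16^k$. So $\operatorname{rank}F\le d$.

After a rescaling, which does not change the information ratio, $F$ is a matrix of inner products between vectors in the unit ball. Take the uniform prior on the row vectors, and let the column vectors form the pool.

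All entries with $i>j$ equal $\pm1$, so
$$1-|F_{(i,p),(j,p')}|=2^{i-j}\,\mathbf 1\{i\le j,\ p=p'\}.$$
Every row has a zero, on the diagonal. In every column, the displayed numbers sum to at most $2$ and their squares sum to at most $4/3$. Before rescaling, therefore, $\Delta_1\ge1-2/n\ge1/2$ and $0<V_1\le4/(3n)$. This gives $\Delta_1^2/V_1\ge3n/16$. ∎

## Appendix C. From the Information Ratio to Regret

**Proof of Corollary 4.3.** Given the past, the pool and $x_t$, the observation $y_t$ is a variable in $[-1,0]$ plus independent standard Gaussian noise. After centering, it is sub-Gaussian with variance proxy $5/4$. By the Donsker–Varadhan formula, conditioning further on $w^*$ changes its law by relative entropy at least
$$\tfrac25\big(\bar f_t(x_t)-|\langle w^*,x_t\rangle|\big)^2 .$$
The chain rule then gives $\sum_t\mathbb EV_t\le\frac52I(w^*;H_T)$, where $H_T$ is the history.

Round $w^*$ to the nearest point $\hat w$ of a $T^{-1/2}$-net of the unit ball with at most $(3\sqrt T)^d$ points. The laws of the history under $w^*$ and $\hat w$ have relative entropy at most $1/2$. Hence
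$$I(w^*;H_T)=I(\hat w;H_T)+I(w^*;H_T\mid\hat w)\le d\ln(3\sqrt T)+\tfrac12 .$$
By Theorem 4.2(a) and Cauchy–Schwarz,
$$\mathrm{Reg}_T\le\sqrt{\tfrac52\,\Gamma_d\,T\big(d\ln(3\sqrt T)+\tfrac12\big)}=O\big(d\sqrt{T\log d\log T}\big).$$

For the lower bound, put $k=d-1$. Draw $\theta$ uniformly from $\{\pm T^{-1/2}\}^k$ and set $w^*=\sqrt2\,(\frac12,-\sqrt k\,\theta)$. Let outliers be $x=2^{-1/2}(1,a/\sqrt k)$ with $a$ uniform in $\{\pm1\}^k$. For $T\ge4d^2$, these vectors lie in the unit ball and $G(x)=\langle\theta,a\rangle-\frac12$.

Flipping one coordinate of $\theta$ changes the law of the history by relative entropy $2$. By the Bretagnolle–Huber inequality, each coordinate of each pick has the wrong sign with probability at least $e^{-2}/4$. Each such error costs $2/\sqrt T$. The expected total shortfall from the best vertex is thus at least $e^{-2}k\sqrt T/2$.

A pool of size $S\ge2^{k+2}$ omits that vertex with probability at most $e^{-4}$. The best available score is then lower by at most $2k/\sqrt T$. Therefore
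$$\mathrm{Reg}_T\ge\big(\tfrac12e^{-2}-2e^{-4}\big)k\sqrt T\ge0.03\,(d-1)\sqrt T.\qquad∎$$
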